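# Large-Update Kernel-Based Interior Point Algorithms for Linear Optimization with the Dimension Replaced by a Central Path Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new step size for the generic kernel-based primal-dual interior point algorithm for linear optimization with $m$ equations and $n$ variables. The update parameter $\theta$ and the threshold $\tau$ are constants, and the starting point is strictly feasible and passes the proximity test. For a class of $e$-convex kernel functions, the dimension $n$ in the large-update bound is then replaced by a parameter $\nu$ of the central path, with
$$\nu=O\Big(\min\Big\{n,\ 1+\frac{m(n-m)\log(n+\kappa^*)}{\log(n/\varepsilon)}\Big\}\Big).$$
Here $\kappa^*$ is the optimal circuit imbalance of the constraint matrix. The trigonometric kernel of Fathi-Hafshejani and Peyghami, with its parameter fixed, needs $O(\sqrt\nu\log^2\nu\,\log\frac n\varepsilon)$ iterations. For $\tau\le1/25$, a new kernel whose parameter is found by doubling needs $O(\sqrt\nu\log\frac n\varepsilon)$. Both bounds are $O(\log\frac n\varepsilon+m(n-m)\log(n+\kappa^*))$. The usual default step size takes $\Omega(\sqrt n\log\frac n\varepsilon)$ iterations on every instance of large dimension.

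*Keywords:* kernel function, linear optimization, primal-dual interior point methods, large-update methods, straight line complexity.

## 1. Introduction

We consider the Linear Optimization (LO) problem and its dual,
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$.

A large-update Interior Point Method (IPM) reduces the barrier parameter by a constant factor and then recenters by inner iterations. Peng, Roos and Terlaky [11] obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ with self-regular kernel functions, and Bai, El Ghami and Roos [3] gave a general scheme for analyzing kernels. Fathi-Hafshejani and Peyghami [8] studied the trigonometric kernel
$$\psi^{\rm tr}_p(t)=\frac{t^2-1}2-\int_1^te^{5p\tan h(\xi)}d\xi,\qquad h(\xi)=\frac{1-\xi}{2+4\xi}\pi,\quad p\ge1.\tag{1}$$
Their main result is the bound $O(\sqrt n\log^2n\log\frac n\varepsilon)$ for fixed $p$, and $O(\sqrt n\log n\log\frac n\varepsilon)$ for $p$ of order $\log n$. Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ with a wide-neighborhood method. Touil and Fathi-Hafshejani [13] report a kernel that closes the gap between large and small updates. All of these bounds charge at least $\sqrt n$ iterations for each digit of accuracy.

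A second line of work uses the geometry of the central path. It includes the curvature integral of Sonnevend, Stoer and Zhao [12] and the layered method of Vavasis and Ye [14]. Monteiro and Tsuchiya [10] proved that the Mizuno–Todd–Ye method needs $O(\min\{\log\frac n\varepsilon,n^2\log\log\frac n\varepsilon\}+n^{3.5}\log(n+\kappa^*))$ iterations. Exact solutions are found in $O(n^{2.5}\log n\log(n+\kappa^*))$ iterations in [4]. Allamigeon et al. [2] need $O(\sqrt n\,M)$ iterations, where $M$ is the total straight line complexity defined in (7). Trust region methods with further guarantees in terms of straight line complexity appear in [6]. These methods choose their updates adaptively, and most use special directions. The long-step method of [9] recenters by solving a nonlinear equation, so its iterations are not comparable with those counted here.

In this paper we keep the kernel direction and the fixed large update, and change the step size. Let $K=\Theta(\log\frac n\varepsilon)$ be the number of updates. We assume that $\theta\in(0,1)$ and $\tau>0$ are constants and that the starting point is strictly feasible and passes the proximity test. We define a parameter $\nu$ with
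$$\nu=O(\min\{n,\,1+M/K\}),\qquad M=O(m(n-m)\log(n+\kappa^*)),$$
and prove the following (Theorem 5.4).

- Every fixed kernel satisfying conditions (K1)–(K3) of Section 3 needs $O(K+M)$ iterations. The coefficient of $\log\frac1\varepsilon$ is thus independent of $n$ and of the data.
- The kernel (1), with $p$ fixed, needs $O(K\sqrt\nu\log^2\nu)$ iterations. This is the bound of [8] with $\nu$ in place of $n$.
- If $\tau\le1/25$, a new kernel combined with a doubling rule needs $O(K\sqrt\nu)=O(\min\{\sqrt n\,K,\ K+\sqrt{KM}\})$ iterations, without knowledge of $\nu$.

The last bound improves that of [8] on every instance. It is of smaller order than both $\sqrt n\,K$ and $\sqrt n\,M$ whenever $M/n\ll K\ll\sqrt n\,M$. Its worst-case order remains $\sqrt n\log\frac n\varepsilon$, and unlike the bounds of [2, 4] it depends on $\varepsilon$. We do not cover thresholds that grow with $n$, which [8] allows.

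Several ideas are borrowed. Dividing the variables into nearly constant ones and ones that scale with $\mu$ is the polarization idea of [2, 14]. Treating small complementarity products separately follows [1], and the estimate of the barrier term adapts [3, 11]. To our knowledge, the step size, the potential function (12) and the resulting bounds for kernel methods are new.

Section 2 recalls the algorithm and defines $\nu$. Section 3 presents the kernel functions, and Section 4 the step size. The iteration bounds are proved in Section 5 and compared with the default step size in Section 6. Section 7 concludes.

Products, quotients and univariate functions of vectors are taken coordinatewise. We write $\mathbf e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $(t)_+=\max\{t,0\}$.

## 2. Preliminaries

We assume the following.

**A1.** Both $(P)$ and $(D)$ are strictly feasible.

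**A2.** $\operatorname{rank}A=m$ and $1\le m<n$.

For each $\mu>0$ there is then a unique feasible triple $(x(\mu),y(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu\mathbf e$, called the $\mu$-center. For a strictly feasible point and a kernel $\psi$, put
$$u=\frac{xs}\mu,\qquad v=\sqrt u,\qquad \Psi(v)=\sum_i\psi(v_i),\qquad F(t)=\sqrt t\,\psi'(\sqrt t).$$
With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the search direction is the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=-\psi'(v).\tag{2}$$
We have $d_x^Td_s=0$, and a step of size $\alpha$ gives
$$u_+=(v+\alpha d_x)(v+\alpha d_s)=u-\alpha F(u)+\alpha^2d_xd_s.\tag{3}$$

Let $\lambda=1/(1-\theta)$. The algorithm below is the generic one of [3, 8, 11]. The scalar $\sigma$ is an addition, used only to compute the step size.

**Algorithm 1.**

```
Input: a kernel ψ, τ > 0, 0 < θ < 1, 0 < ε ≤ n/2,
       a strictly feasible (x, y, s) with Ψ(√(xs)) ≤ τ
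μ := 1
while nμ > ε do
    μ := (1 − θ)μ;  σ := λ − 1;  v := √(xs/μ)
    while Ψ(v) > τ do
        solve (2) and choose α by (10)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
        σ := σ − αF(1 + σ);  v := √(xs/μ)
    end
end
```

There are $K=\lceil\log(n/\varepsilon)/\log\lambda\rceil$ outer iterations, with targets $\mu_k=\lambda^{-k}$. As usual, we count inner iterations, each of which solves one system (2). Define
$$E_k=\sum_{i=1}^n\min\Big\{\log\frac{x_i(\mu_{k-1})}{x_i(\mu_k)},\ \log\frac{s_i(\mu_{k-1})}{s_i(\mu_k)}\Big\},\qquad \nu=2+\frac1K\sum_{k=1}^KE_k.\tag{4}$$
These numbers depend on the central path and not on the iterates. Let $B_k$ be the set of indices for which the first entry attains the minimum in $E_k$.

Put $\omega(t)=e^t-1-t\ge0$ and $W(z)=\sum_i(\omega(z_i)+\omega(-z_i))$, so that $W(z)\ge\|z\|^2$. Given $B\subseteq\{1,\dots,n\}$, the *log-ratio vector* $z$ of $(x,s)$ with respect to $\mu$ has entries $z_i=\log(x_i/x_i(\mu))$ for $i\in B$ and $z_i=\log(s_i/s_i(\mu))$ for $i\notin B$.

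**Lemma 2.1.** *For every strictly feasible point, every $\mu>0$ and every $B$,*
$$\sum_i\big(\omega(z_i)+u_i\,\omega(-z_i)\big)=(u-\mathbf e)^Tz.\tag{5}$$

*Proof.* The ratios $x_i/x_i(\mu)$ and $s_i/s_i(\mu)$ are $e^{z_i}$ and $u_ie^{-z_i}$ in some order. The orthogonality relation $(x-x(\mu))^T(s-s(\mu))=0$ therefore reads $\sum_i(e^{z_i}+u_ie^{-z_i}-1-u_i)=0$, which is (5). □

**Corollary 2.2.** *Let $z''$ be the log-ratio vector of the $\mu_{k-1}$-center with respect to $\mu_k$, for $B=B_k$. Then*
$$W(z'')\le(\lambda-1)E_k,\qquad 0\le E_k\le\tfrac n2\log\lambda.\tag{6}$$

*Proof.* Apply (5) with $u=\lambda\mathbf e$ and $\mathbf e^Tz''=E_k$. For the upper bound on $E_k$, note that the two logarithms in (4) add up to $\log\lambda$. □

We also need two measures from the literature. Let $x_i^{\mathfrak m}(t)$ be the largest value of $x_i$ over the feasible points of $(P)$ whose objective value is within $t$ of the optimum. By [2, Lemma 1.2],
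$$\frac{x_i^{\mathfrak m}(n\mu)}{2n}\le x_i(\mu)\le x_i^{\mathfrak m}(n\mu).$$
The straight line complexity $\mathrm{SLC}_\eta(x_i^{\mathfrak m})$ is the least number of pieces of a continuous piecewise linear function $\varphi$ with $\eta x_i^{\mathfrak m}\le\varphi\le x_i^{\mathfrak m}$. Set
$$M=\inf_{0<\eta\le1}\ \log\frac{4n}\eta\ \sum_{i=1}^n\mathrm{SLC}_\eta(x_i^{\mathfrak m}).\tag{7}$$

An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. The circuit imbalance $\kappa$ is the largest ratio of the absolute values of two nonzero entries of an elementary vector. Its infimum over positive column scalings of $A$ is $\kappa^*$; see [4, 7]. For totally unimodular matrices, $\kappa^*=1$.

## 3. The kernel functions

We consider $\psi\in C^2(0,\infty)$ with $\psi(1)=\psi'(1)=0$ that satisfy the following conditions.

**(K1)** $\psi''\ge1$, and $\psi''$ is nonincreasing.

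**(K2)** $t\psi''(t)+\psi'(t)\ge0$ for all $t>0$ ($e$-convexity).

Put $\gamma=\psi''(3/4)$, and let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\psi'$ on $(0,1]$. It exists by (K1) and part (ii) below.

**Lemma 3.1.** *Under (K1) and (K2):*

*i) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.*

*ii) $F$ is nondecreasing, and $\frac12\le F'\le\gamma$ on $[1,\infty)$. Moreover, $-F(t)\ge(1-t)/4$ on $(0,1]$ and $-F(t)\ge1/4$ on $(0,1/4]$.*

*iii) If $t\le1/2$, then $\psi(t)\ge1/8$ and $\log(1/t^2)\le12\psi(t)$.*

*iv) $\psi''(\rho(t))\ge2t$ and $\rho(t/2)-\rho(t)\ge t/\psi''(\rho(t))$.*

*Proof.* Part (i) follows by integrating $\psi''\ge1$.

For (ii), we have $2F'(t^2)=\psi''(t)+\psi'(t)/t\ge0$, and $0\le\psi'(t)\le\gamma(t-1)$ for $t\ge1$. For $\frac12\le t\le1$ we have $-F(t^2)\ge t(1-t)\ge(1-t^2)/3$. In particular $-F(1/4)\ge1/4$, and monotonicity gives the rest.

For $t\le1/2$, part (ii) gives $-\psi'(t)\ge1/(4t)$, so $\psi(t)\ge\frac18+\frac14\log\frac1{2t}$. Hence $\log(1/t^2)\le8\psi(t)+\log4-1\le12\psi(t)$, which proves (iii).

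For (iv), integrate $\psi''\le\psi''(\rho(t))$ over $[\rho(t),1]$ and over $[\rho(t),\rho(t/2)]$. □

Our last condition records the growth of the barrier term.

**(K3)** There is a concave $\Phi\in C^1[1,\infty)$ with $\Phi(1)=0$ such that $\psi''(\rho(t))\le t^2\Phi'(t^2)$ for all $t\ge1$.

Such a $\Phi$ exists exactly when $\psi''(\rho(t))=O(t^2)$. It is increasing, and $\Phi(2)\ge\log2$ because $X\Phi'(X)\ge1$.

The new kernel adds a one-sided term to the logarithmic kernel:
$$\psi^{\rm new}_p(t)=\frac{t^2-1}2-\log t+p\int_t^1\frac{(\frac12-\xi^2)_+^2}{\xi}\,d\xi,\qquad p\ge1.\tag{8}$$

**Lemma 3.2.** *The following kernels satisfy (K1)–(K3), with the stated bounds for $X\ge2$.*

*i) The logarithmic kernel $\frac{t^2-1}2-\log t$, with $\Phi(X)\le10X$.*

*ii) The kernel $\psi_p^{\rm tr}$, with $\Phi(X)=O(\sqrt X\log^2X)$, where the constant depends on $p$.*

*iii) The kernel $\psi_p^{\rm new}$, with $\Phi(X)\le600(\sqrt p\,X^{1/4}+X/p)$. Here $\gamma=25/9$ for every $p$.*

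*Proof.* Let $t\ge1$ and $\xi=\rho(t)$.

(i) Conditions (K1) and (K2) are clear. Since $1/\xi=2t+\xi\le3t$, we get $\psi''(\xi)\le10t^2$.

(ii) Conditions (K1) and (K2) are proved in [8, Lemma 3.2]. We have $e^{5p\tan h(\xi)}=2t+\xi\le3t$ and $\tan h(\xi)\ge0$. Hence
$$\psi''(\xi)=1+\frac{30p\pi}{(2+4\xi)^2}\big(1+\tan^2h(\xi)\big)e^{5p\tan h(\xi)}\le C_p\,t\,(4+\log t^2)^2 .$$
Take $\Phi'(X)=C_pX^{-1/2}(4+\log X)^2$, which is nonincreasing on $[1,\infty)$.

(iii) For any $\xi>0$, with $\ell=(\frac12-\xi^2)_+$,
$$\psi'(\xi)=\xi-\frac{1+p\ell^2}\xi,\qquad \psi''(\xi)=1+\frac{1+p\ell^2}{\xi^2}+4p\ell.$$
This gives (K1), the value of $\gamma$, and $\xi\psi''+\psi'=2\xi+4p\xi\ell>0$.

At $\xi=\rho(t)$ we have $(1+p\ell^2)/\xi\le3t$, so $\psi''(\xi)\le1+3t/\xi+4\sqrt{3pt}$. If $\xi\ge1/2$, then $3t/\xi\le6t$. Otherwise $\ell\ge1/4$, so $1/\xi\le48t/p$. Since $t\le\sqrt{pt}+t^2/p$, in both cases
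$$\psi''(\xi)\le150\big(\sqrt{pt}+t^2/p\big).$$
Take $\Phi'(X)=150(\sqrt p\,X^{-3/4}+1/p)$. □

## 4. An estimation for the step size

In this section $\psi$ satisfies (K1) and (K2), the point is strictly feasible, and $0<\sigma\le\lambda-1$.

After an update, $u$ is close to $(1+\sigma)\mathbf e$. The vector $\psi'(v)$ then has norm of order $\sqrt n$, but most of it comes from a shift common to all coordinates. We base the step size on what remains after this shift is removed. Put
$$\phi=F(1+\sigma),\qquad w=u-(1+\sigma)\mathbf e,\qquad g=F(u)-\phi\mathbf e,\qquad q=(-\psi'(v))_+,$$
$$\beta=\min\{|d_x|,|d_s|\},\qquad R^2=\|w\|^2+\|q\|^2,\qquad r^2=R^2+\|\beta\|^2,$$
where the minimum is coordinatewise. Lemma 3.1(ii) gives $\sigma/2\le\phi\le\gamma\sigma$. By (3) and the update of $\sigma$,
$$\sigma_+=\sigma-\alpha\phi,\qquad w_+=w-\alpha g+\alpha^2d_xd_s.\tag{9}$$

Define
$$a=\gamma\lambda,\qquad c_0=\frac1{4096a^2},\qquad r_0=\frac{\min\{1,\sqrt\tau\}}{52a^2},\qquad \Gamma=\max\{\gamma,\psi''(\rho(r))\}.$$
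The step size is
$$\alpha=\begin{cases}\sigma/\phi,& r\le r_0\quad\text{(final step)},\\ c_0/\Gamma,& r>r_0\quad\text{(damped step)}.\end{cases}\tag{10}$$

**Lemma 4.1.** *We have:*

*i) $\|d_xd_s\|\le2\gamma r(\sigma+r)$.*

*ii) $\|g\|\le2\gamma r$ and $\|g/v\|^2\le32a^2R^2$.*

*iii) $g_i=\zeta_iw_i$ for some $\zeta_i\in[\frac14,\Gamma]$.*

*Proof.* (i) If $v_i\ge1$, then $|\psi'(v_i)|\le\gamma(u_i-1)\le\gamma(\sigma+r)$. Otherwise $|\psi'(v_i)|=q_i\le r$. Now use $|d_{x,i}d_{s,i}|\le\beta_i(\beta_i+|\psi'(v_i)|)$.

(ii), (iii) If $v_i\ge1$, then $g_i=\zeta_iw_i$ with $\zeta_i\in[\frac12,\gamma]$ by Lemma 3.1(ii). If $v_i<1$, then
$$-w_i=\sigma+(1-u_i),\qquad -g_i=\phi+v_iq_i.$$
Since $q_i\le r$, we have $v_i\ge\rho(r)$. Hence $(1-u_i)/4\le v_iq_i\le\Gamma(1-v_i)\le\Gamma(1-u_i)$, and (iii) follows.

In both cases $|g_i|\le\gamma|w_i|+q_i$, which gives the first bound in (ii). For the second, $\phi/v_i\le2\gamma|w_i|$ when $\frac12\le v_i<1$. When $v_i<\frac12$, we have $v_iq_i\ge\frac14$, so $\phi/v_i\le4\gamma(\lambda-1)q_i$. Thus $|g_i|/v_i\le4a(|w_i|+q_i)$ for all $i$. □

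**Lemma 4.2.** *A final step keeps strict feasibility and ends the inner loop.*

*Proof.* Let $0\le\alpha\le\sigma/\phi$, so that $\alpha\le2$ and $\sigma_+\ge0$. By (9) and Lemma 4.1,
$$\|w_+\|\le r+4\gamma r+8\gamma r(\sigma+r)\le13ar\le\frac{\min\{1,\sqrt\tau\}}{4a}.$$
So $u_+\ge\frac34\mathbf e$ along the whole step, and $x,s$ stay positive by continuity. At $\alpha=\sigma/\phi$ we have $u_+=\mathbf e+w_+$ and $v_+\ge\frac34\mathbf e$. Hence $\Psi(v_+)\le\frac\gamma2\|v_+-\mathbf e\|^2\le\frac\gamma2\|w_+\|^2<\tau$. □

To analyze damped steps, let $\bar\psi(t)=\psi(\min\{t,1\})$ and
$$U=\|w\|^2+\sum_i\bar\psi(v_i).$$
Lemma 3.1(i) gives $U\le R^2$.

**Lemma 4.3.** *A damped step keeps strict feasibility and $0<\sigma_+\le\sigma$. Moreover,*
$$U_+\le U-\frac\alpha4R^2+2c_0\alpha r^2.\tag{11}$$

*Proof.* The claim on $\sigma_+$ follows from $\alpha\phi\le c_0\sigma$. Every $v_i$ is at least $\rho(r/2)$. By Lemma 3.1(iv), $\rho(r/2)-2\alpha r\ge\rho(r)$.

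Suppose $v_i\le1$. Then $|d_{x,i}|$ and $|d_{s,i}|$ are at most $\beta_i+q_i\le2r$, so both factors in (3) are at least $\rho(r)>0$. By (K2), $\xi\mapsto\bar\psi(e^\xi)$ is convex. Also, $\bar\psi'$ is $\Gamma$-Lipschitz on $[\rho(r),\infty)$. Therefore
$$\begin{aligned}\bar\psi(v_{+,i})&\le\tfrac12\bar\psi(v_i+\alpha d_{x,i})+\tfrac12\bar\psi(v_i+\alpha d_{s,i})\\&\le\bar\psi(v_i)-\tfrac\alpha2q_i^2+\tfrac34\Gamma\alpha^2(\beta_i^2+q_i^2).\end{aligned}$$

Suppose $v_i>1$. Then $d_{x,i}$ and $d_{s,i}$ are at least $-\psi'(v_i)-\beta_i$, and $v_i-\alpha\psi'(v_i)\ge1$ because $\alpha\gamma\le1$. Both factors in (3) are thus at least $1-\alpha\beta_i\ge\rho(r)$, and $\bar\psi(v_{+,i})\le\frac12\Gamma\alpha^2\beta_i^2$.

This proves strict feasibility. Summing over $i$ and using $\Gamma\alpha=c_0$ gives
$$\sum_i\bar\psi(v_{+,i})\le\sum_i\bar\psi(v_i)-\tfrac\alpha2\|q\|^2+c_0\alpha r^2.$$

Next, Lemma 4.1(iii) gives $\|w-\alpha g\|\le(1-\frac\alpha4)\|w\|$. Let $f=\alpha^2d_xd_s$. Since $\alpha\gamma\le c_0$ and $2\alpha r\le c_0$, Lemma 4.1(i) gives
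$$\|f\|\le c_0(2\sigma+\gamma)\alpha r\le2ac_0\alpha r.$$
By convexity of the square,
$$\|w_+\|^2\le(1-\tfrac\alpha4)\|w\|^2+\tfrac4\alpha\|f\|^2\le(1-\tfrac\alpha4)\|w\|^2+c_0\alpha r^2.$$
Adding the two estimates proves (11). □

The error term in (11) contains $\|\beta\|^2$, which the decrease of $U$ does not pay for. A second term in the potential does. In outer iteration $k$, let $z$ be the log-ratio vector of the current point with respect to $\mu_k$, for $B=B_k$. Define
$$H=\phi\,\mathbf e^Tz,\qquad V=H+256a^2U.\tag{12}$$
These quantities appear only in the analysis.

**Lemma 4.4.** *We have $H\ge-16\gamma\lambda^2U$. In particular, $V\ge0$.*

*Proof.* By (5), $\sigma\,\mathbf e^Tz=\sum_iY_i$, where
$$Y_i=\omega(z_i)+u_i\omega(-z_i)-w_iz_i=e^{z_i}+u_ie^{-z_i}-1-u_i+\sigma z_i.\tag{13}$$
If $u_i\ge\frac14$, the first expression gives $Y_i\ge z_i^2/4-w_iz_i\ge-w_i^2$.

If $u_i<\frac14$, write $z_i=\log u_i+\xi$. We have $e^{-\xi}+\sigma\xi\ge\sigma-\sigma\log\sigma\ge-\sigma^2$. The second expression and Lemma 3.1(iii) then give
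$$Y_i\ge-2-\sigma^2-\sigma\log(1/u_i)\ge-(16+8\sigma^2+12\sigma)\psi(v_i)\ge-16\lambda^2\psi(v_i).$$
Thus $\sigma\,\mathbf e^Tz\ge-16\lambda^2U$. It remains to use $0<\phi/\sigma\le\gamma$. □

**Lemma 4.5.** *A damped step satisfies $V_+\le V-\frac\alpha{16}(V+r^2)$.*

*Proof.* Let $\hat d_i=d_{x,i}$ for $i\in B_k$ and $\hat d_i=d_{s,i}$ otherwise. Then $\|\hat d\|\ge\|\beta\|$, and
$$z_{+,i}=z_i+\log(1+\alpha\hat d_i/v_i)\le z_i+\alpha\hat d_i/v_i.$$
The relation $d_x^Td_s=0$ says that $\|\hat d\|^2=-\hat d^T\psi'(v)$. Since $\psi'(v)=(\phi\mathbf e+g)/v$, Lemma 4.1(ii) gives
$$\phi\sum_i\frac{\hat d_i}{v_i}=-\|\hat d\|^2-\hat d^T\frac gv\le-\tfrac12\|\beta\|^2+16a^2R^2.$$

By Lemma 3.1(ii), $\phi_+=(1-\alpha\zeta)\phi$ with $\zeta\in[\frac12,\gamma]$, and $\frac12\le1-\alpha\zeta\le1$. Hence
$$H_+\le H-\alpha\zeta H-\tfrac\alpha4\|\beta\|^2+16a^2\alpha R^2.$$
Lemma 4.4 and $U\le R^2$ give $-\zeta H\le-\frac12\max\{H,0\}+16a^2R^2$. Adding $256a^2$ times (11), we obtain
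$$V_+\le V-\alpha\Big(\tfrac12\max\{H,0\}+16a^2R^2\Big)-\alpha\Big(\tfrac14\|\beta\|^2+16a^2R^2\Big)+\tfrac\alpha8r^2.$$
The first bracket is at least $V/16$, and the second is at least $r^2/4$. □

## 5. Iteration complexity

Right after an update, $\Psi$ is of order $n$. The potential $V$ can be much smaller.

**Lemma 5.1.** *At the start of inner loop $k$ we have $V\le C_0(1+E_k)$, where $C_0\ge1$ depends only on $\theta$, $\tau$ and $\gamma$.*

*Proof.* Let $u'=xs/\mu_{k-1}$. Then $\Psi(\sqrt{u'})\le\tau$, $u=\lambda u'$ and $w=\lambda(u'-\mathbf e)$. Parts (i) and (iii) of Lemma 3.1 give
$$\|u'-\mathbf e\|\le\sqrt{2\tau}\,(2+\sqrt{2\tau}),\qquad u'_i\ge u_0:=\min\{\tfrac14,e^{-12\tau}\}.$$
Since $\bar\psi$ is nonincreasing, $U\le\|w\|^2+\tau=O(1)$.

Write $z=z'+z''$, where $z'$ is the log-ratio vector of the current point with respect to $\mu_{k-1}$, for $B=B_k$, and $z''$ is as in Corollary 2.2. By (5),
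$$u_0W(z')\le\|u'-\mathbf e\|\sqrt{W(z')},$$
so $W(z')=O(1)$. The inequality $\cosh(\xi+\xi')\le2\cosh\xi\cosh\xi'-1$ and (6) give
$$W(z)\le W(z')W(z'')+2W(z')+2W(z'')=O(1+E_k).$$
Finally, by (13),
$$\sigma\,\mathbf e^Tz\le\max\{1,\|u\|_\infty\}W(z)+\|w\|\sqrt{W(z)}=O(1+E_k).$$
Since $0<\phi/\sigma\le\gamma$, it follows that $H\le O(1+E_k)$. □

**Theorem 5.2.** *Assume A1, A2 and (K1)–(K3). Outer iteration $k$ of Algorithm 1 takes at most $C\,\Phi(2+E_k)$ inner iterations, where $C$ depends only on $\theta$, $\tau$ and $\gamma$.*

*Proof.* Consider a damped step and put $Z=V+r^2$. Since $Z>r_0^2$ and $r_0\le1$, we have $Z\ge r_0^2(1+Z)/2$. The function $\psi''\circ\rho$ is nondecreasing and $\Phi'$ is nonincreasing. So (K3) gives
$$\Gamma\le\gamma\,\psi''\big(\rho(\sqrt{1+Z})\big)\le\gamma(1+Z)\Phi'(1+V).$$
By Lemma 4.5,
$$V-V_+\ge\frac{c_0Z}{16\Gamma}\ge\frac{c_1}{\Phi'(1+V)},\qquad c_1=\frac{c_0r_0^2}{32\gamma}.$$
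Concavity now gives $\Phi(1+V_+)\le\Phi(1+V)-c_1$.

Since $V\ge0$ throughout, Lemma 5.1 bounds the number of damped steps by
$$\frac{\Phi(1+C_0(1+E_k))}{c_1}\le\frac{C_0}{c_1}\,\Phi(2+E_k),$$
where we used concavity and $\Phi(1)=0$. There is at most one final step by Lemma 4.2, and $\Phi(2+E_k)\ge\log2$. □

We next bound $\nu$. Part (i) below uses the decomposition of the central path from [2]. Part (ii) is a circuit argument of the kind used in [5], and we include it for completeness.

**Lemma 5.3.** *Under A1 and A2:*

*i) $\sum_{k=1}^KE_k\le(2+\log\lambda)M$.*

*ii) $M=O(m(n-m)\log(n+\kappa^*))$.*

*Proof.* (i) Fix $i$ and $\eta$, and let $\varphi$ attain $\mathrm{SLC}_\eta(x_i^{\mathfrak m})$. Then $\varphi(n\mu)/(2n)\le x_i(\mu)\le\varphi(n\mu)/\eta$.

Call an interval *flat* if one of the functions $\xi\in\{x_i,s_i\}$ satisfies $\xi(\mu)\le(4n/\eta)\,\xi(\mu')$ for all $\mu'\le\mu$ in it. On a piece where $\varphi(n\mu)=a_0+a_1\mu$, there are three cases.

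- If $a_1\le0$, the piece is flat through $x_i$.
- If $a_0\le0$, it is flat through $s_i=\mu/x_i$.
- If $a_0,a_1>0$, split it at $\mu=a_0/a_1$. The lower part is flat through $x_i$, and the upper part through $s_i$.

So $(0,1]$ is partitioned into $S\le2\,\mathrm{SLC}_\eta(x_i^{\mathfrak m})$ flat intervals.

Consider the $i$-th terms of the sums $E_k$. The indices $k$ for which $\mu_k$ and $\mu_{k-1}$ both lie in a given flat interval are consecutive. Bounding each minimum by the logarithm belonging to $\xi$ and telescoping, these terms add up to at most $\log(4n/\eta)$. Fewer than $S$ indices $k$ remain, and each contributes at most $\frac12\log\lambda$. Sum over $i$, use $\log(4n/\eta)\ge1$, and take the infimum over $\eta$.

(ii) Let $x^*$ and $s^*$ be basic optimal solutions, with at most $m$ and $n-m$ nonzero entries respectively. Fix $i$. Let $\mathcal H$ be the set of elementary vectors $h$ with $h_i=1$ and with $h_j\ge0$ whenever $x_j^*=0$. For $h\in\mathcal H$ put
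$$P_h=\min\{x_j^*:h_j<0\},\qquad Q_h=\max\{s_j^*:h_j\ne0\},$$
with the conventions $\min\emptyset=\infty$ and $t/0=\infty$.

The nonzero entries of $h$ have absolute values in $[1/\kappa,\kappa]$, and all terms of $c^Th=\sum_js_j^*h_j$ are nonnegative. For $t>0$, consider the longest feasible step from $x^*$ along $h$ that raises the objective by at most $t$. Its length lies between $1/(n\kappa)$ and $\kappa$ times $\min\{P_h,t/Q_h\}$. Define
$$f(t)=\max\Big\{x_i^*,\ \max_{h\in\mathcal H}\min\{P_h,t/Q_h\}\Big\}.$$
Then $x_i^{\mathfrak m}\ge f/(n\kappa)$.

Conversely, let $x$ be feasible with objective gap at most $t$. The vector $x-x^*$ is a sum of at most $n$ elementary vectors that agree with it in sign (see [7]). Adding any one of them to $x^*$ gives a feasible point with gap at most $t$. Those with a positive $i$-th entry are multiples of members of $\mathcal H$. Hence $x_i^{\mathfrak m}\le(1+n\kappa)f$.

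Each piece of $f$ is either a constant $x_j^*>0$ or a function $t/s_j^*$. Since $f$ is nondecreasing and $f(t)/t$ is nonincreasing, each of these occurs on at most one interval. By continuity, the two kinds alternate. So $f$ has at most $2\min\{m,n-m\}+1$ pieces. Taking $\varphi=f/(n\kappa)$ and $\eta=1/(2n^2\kappa^2)$ gives
$$M\le n\big(2\min\{m,n-m\}+1\big)\log(8n^3\kappa^2).$$
Finally, $n\min\{m,n-m\}\le2m(n-m)$. Column scalings do not change $M$, so $\kappa$ may be replaced by $\kappa^*$. □

The best parameter in (8) depends on $E_k$, which is unknown. Doubling removes the need to know it.

**Algorithm 2.** Run Algorithm 1 with $\tau\le1/25$ and the following inner loop. Save the current point. For $p=1,2,4,\dots$, start from the saved point with $\sigma=\lambda-1$ and perform at most $p$ inner iterations with the kernel $\psi_p^{\rm new}$. Stop as soon as $\Psi(v)\le\tau$.

The test $\Psi(v)\le\tau$ does not depend on $p$. Indeed, by Lemma 3.1(i) it forces $v_i>1/\sqrt2$ for all $i$, and there the last term of (8) vanishes.

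**Theorem 5.4.** *Assume A1 and A2. Let $\theta\in(0,1)$ and $\tau>0$ be constants, let $0<\varepsilon\le n/2$, and let the starting point be strictly feasible with $\Psi(\sqrt{xs})\le\tau$. Then*
$$\nu=O\Big(\min\Big\{n,\ 1+\frac M{\log(n/\varepsilon)}\Big\}\Big),$$
*and a feasible pair with $x^Ts=O(\varepsilon)$ is reached within the following numbers of iterations.*

*i) For a fixed kernel satisfying (K1)–(K3), Algorithm 1 needs $O(\Phi(\nu)\log\frac n\varepsilon)$ iterations. This is*
$$O\Big(\log\frac n\varepsilon+M\Big)=O\Big(\log\frac n\varepsilon+m(n-m)\log(n+\kappa^*)\Big).$$

*ii) For $\psi_p^{\rm tr}$ with $p$ fixed, Algorithm 1 needs $O(\sqrt\nu\log^2\nu\,\log\frac n\varepsilon)$ iterations.*

*iii) For $\psi^{\rm new}_p$ with any $p\ge\sqrt\nu$, Algorithm 1 needs $O(p\log\frac n\varepsilon)$ iterations.*

*iv) For $\tau\le1/25$, Algorithm 2 needs*
$$O\Big(\sum_{k=1}^K\sqrt{2+E_k}\Big)=O\Big(\sqrt\nu\,\log\frac n\varepsilon\Big)$$
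*iterations, including the discarded ones.*

*The constants depend only on $\theta$ and $\tau$, and in (i) and (ii) also on the kernel.*

*Proof.* The bound on $\nu$ follows from (6) and Lemma 5.3. At termination, Lemma 3.1(i) gives $x^Ts\le\mu(\sqrt n+\sqrt{2\tau})^2=O(\varepsilon)$.

By Theorem 5.2 and Jensen's inequality, Algorithm 1 takes at most
$$C\sum_k\Phi(2+E_k)\le CK\Phi(\nu)$$
iterations. Since $\Phi(\nu)\le\Phi'(1)\nu$ and $K\nu=O(K+M)$, we obtain (i). Parts (ii) and (iii) follow from Lemma 3.2. In (iii), the constant $C$ does not depend on $p$ because $\gamma=25/9$.

For (iv), let $X=2+E_k$. By Theorem 5.2 and Lemma 3.2(iii), an uninterrupted run with parameter $p$ ends within $C'(\sqrt p\,X^{1/4}+X/p)$ steps, where $C'\ge1$ does not depend on $p$. This number is at most $p$ once $p\ge4C'^2\sqrt X$. The last value of $p$ tried is therefore below $8C'^2\sqrt X$, and all runs together take fewer than $16C'^2\sqrt X$ steps. Sum over $k$ and apply the Cauchy–Schwarz inequality. □

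## 6. Comparison with the default step size

The default step size in [3, 8] is $\tilde\alpha=1/\psi''(\rho(2\delta))$, where $\delta=\frac12\|\psi'(v)\|$. No sharper analysis of that step could give Theorem 5.4.

**Proposition 6.1.** *Assume A1, A2, (K1) and (K2). If Algorithm 1 uses $\tilde\alpha$ in place of (10), then on every instance each outer iteration takes at least*
$$2(\sqrt\lambda-1)\sqrt n-2(\sqrt\lambda+1)\sqrt{2\tau}$$
*inner iterations.*

*Proof.* Lemma 3.1(iv) gives $\tilde\alpha\le1/(4\delta)$. Summing (3) over the coordinates,
$$\|v_+\|^2=\|v\|^2-\tilde\alpha\,v^T\psi'(v)\ge\|v\|^2-\tfrac12\|v\|,$$
so $\|v_+\|\ge\|v\|-\frac12$. By Lemma 3.1(i), the inner loop starts with $\|v\|\ge\sqrt\lambda(\sqrt n-\sqrt{2\tau})$ and ends with $\|v\|\le\sqrt n+\sqrt{2\tau}$. □

As an illustration, take the test problem used in [8], with $n=2m$, $A=[I,I]$, $b=2\mathbf e$ and $c=(-\mathbf e,0)$, and start at its $1$-center. On the central path, $x_j+x_{m+j}=2$ and $s_{m+j}=1+s_j$. For $\mu\le1$ this gives
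$$2-\mu\le x_j(\mu)\le2,\qquad 1\le s_{m+j}(\mu)\le1+\mu.$$
Hence $E_k\le n\lambda^{1-k}$. Table 1 lists the resulting bounds, which follow from Theorem 5.2, Theorem 5.4(iv) and Proposition 6.1. They are proved estimates; we report no numerical experiments.

**Table 1.** Iteration counts on the test problem, for fixed $\theta$, $\tau$ and large $n$.

| Method | Iterations |
|---|---|
| $\psi_p^{\rm tr}$, default step size | $\Omega(\sqrt n\log\frac n\varepsilon)$ |
| $\psi_p^{\rm tr}$ with $p$ fixed, step size (10) | $O(\sqrt n\log^2n+\log\frac n\varepsilon)$ |
| Algorithm 2 | $O(\sqrt n+\log\frac n\varepsilon)$ |

## 7. Conclusion

For constant $\theta$ and $\tau$ and kernels satisfying (K1)–(K3), the step size (10) makes the cost of a large update depend on $E_k$ rather than on $n$. The sum of the $E_k$ is bounded in terms of the constraint matrix alone. This replaces $n$ by $\nu$ in the fixed-parameter bound for the trigonometric kernel of [8], and the new kernel with doubling attains $O(\sqrt\nu\log\frac n\varepsilon)$. The constants in (10) were chosen for the proof and are too conservative for practical use. We leave open whether a comparable bound holds for thresholds of order $n$, or for an exact line search on $\Psi$.
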